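# Global Mean-Variance Optimization under a Progressive Tax: A Monte Carlo Approximation Scheme for Log-Concave Returns

Claude

*Autonomous unpublished manuscript*

**Abstract**

When profits are taxed progressively, mean-variance portfolio selection is no longer a convex problem. The convergence theory of sample average approximation then concerns a global minimizer which it does not show how to find. We prove that on arbitrary scenario sets the problem is NP-hard to approximate within an explicit constant. Our main result is that it can be solved globally from independent samples of an unknown log-concave distribution. The tax may be any convex piecewise linear schedule whose marginal rates are nonnegative and bounded away from 100%, and the admissible portfolios may form any polytope. With probability approaching one exponentially fast, the method returns a portfolio whose variance is at most $1+\varepsilon$ times the optimum and whose mean misses the target by at most $\varepsilon$ optimal standard deviations. The sample size is polynomial in the number of assets, $1/\varepsilon$ and a bound on the Sharpe ratio. The running time is polynomial in these quantities when the standardized returns have a bounded Poincaré constant, and quasi-polynomial for all log-concave returns. The main tool is a separation theorem: the profit of any portfolio is close in law to the profit of a portfolio from a computable list plus independent Gaussian noise.

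**Key words.** Variance minimization, progressive taxation, global optimization, log-concave distribution, exponential convergence.

## 1 Introduction

The mean-variance model of Markowitz [16] owes much of its success to being a convex quadratic program. An investor, however, keeps only what is left after tax, and the variance of a nonlinear function of the profit need not be convex in the portfolio.

In this paper we study the problem

$$
\begin{aligned}
V^*:=\min_x\quad & \sigma^2(x):=\mathrm{Var}[u(\xi^Tx)]\\
\text{s.t.}\quad & x\in X,\qquad m(x):=\mathbb E[u(\xi^Tx)]\ge d .
\end{aligned}\tag{1.1}
$$

Here $X\subset\mathbb R^n$ is a polytope of holdings in risky assets, $\xi$ is the vector of their excess profits, $d>0$ is a target, and $u(y)$ is the part of a profit $y$ that remains after tax. We call the tax *progressive* if its marginal rate is nondecreasing, so that $u$ is concave.

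Xu and Zhang [24] proposed to solve after-tax models of this kind by sample average approximation (SAA), in which the law of $\xi$ is replaced by that of a sample. Under regularity conditions they proved that global minimizers of the SAA problem converge at an exponential rate. Their computations use a smooth tax schedule and a local solver.

This leaves open whether the model can actually be solved, since local solutions can be poor. For example, let $n=1$, $X=[0,1]$, $d=1$, let $\xi$ be uniform on $[99,101]$, and tax the profit above 50 at 50%. Then $\sigma(x)=x/\sqrt3$ for $x\le 50/101$ and $\sigma(x)=x/(2\sqrt3)$ for $x\ge 50/99$. There is a local minimizer in $(50/101,1)$ whose variance exceeds $600V^*$.

Earlier work does not settle the question. Ahmed [1] showed that mean-variance stochastic linear programs are NP-hard. Moehle, Kochenderfer, Boyd and Ang [17] gave a heuristic for a different nonconvex model, in which the tax falls on trades. For least squares with a nonlinearity whose slopes lie in $[a,1]$, Gollakota, Gopalan, Klivans and Stavropoulos [8] obtained the approximation factor $1/a$. Bartl and Mendelson [2] developed Monte Carlo methods with exponential confidence for convex problems. For elliptical returns, the law of a portfolio depends on two parameters only [6]. Approximation schemes for nonconvex functions of the law of a weighted sum are known when the summands are independent [7, 13]. We know of no such scheme for general dependent log-concave returns.

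Our main result, Theorem 5.1, assumes that $u$ is concave and piecewise linear with slopes in $[a,1]$, where $a>0$ is fixed, and that $\xi$ has a log-concave density. From $N$ independent observations it computes $x^N\in X$ with

$$
\mathrm{Prob}\Big\{\sigma^2(x^N)\le(1+\varepsilon)V^*\ \text{ and }\ m(x^N)\ge d-\varepsilon\sqrt{V^*}\Big\}\ \ge\ 1-4\cdot2^{-N/N_0}. \tag{1.2}
$$

It differs from the analysis in [24] in three ways.

(a) The estimator is computed, not assumed. If the standardized returns have a bounded Poincaré constant, the time is polynomial in $n$, $1/\varepsilon$, $N$, the input size and a bound $\Lambda$ on the Sharpe ratio. For every log-concave law it is quasi-polynomial.

(b) The number $N_0$ is polynomial in $n$, $1/\varepsilon$, $\Lambda$ and the input size, for every log-concave law.

(c) No constraint qualification, second order condition or smoothness of the tax is needed.

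The exponents depend on $a$, those in the running time also depend on the Poincaré constant, and they are very large. The result concerns complexity and is not a practical implementation.

The proof has three steps. First, we cover the portfolios by polynomially many convex cells, on each of which the higher cumulants of the profit are almost constant. Within a cell, every profit is then close in law to the profit of least variance plus Gaussian noise. Second, we show that Gaussian noise strictly increases the after-tax variance of a log-concave profit. This confines the optimum to one of polynomially many small balls. Third, on each ball the objective is convex except in a bounded number of directions, which can be enumerated.

Several ingredients come from elsewhere. Kothari and Steinhardt [11] iterated the Poincaré inequality on polynomials to bound moment tensors. Gaussian contractions of tensors are central to Ma, Shi and Steurer [15], and covering nets were used for tensor optimization by Brandão and Harrow [4]. Our random cover follows the standard proof of the dual Sudakov inequality [12, Section 3.3]. The enumeration of a few nonconvex directions is due to Vavasis [22]. The description of a portfolio as an efficient one plus noise goes back to Ross [19].

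The paper is organized as follows. Section 2 proves that the SAA problem is hard in the worst case. Section 3 proves the separation theorem, and Section 4 applies it to the after-tax variance. Section 5 accounts for the sampling error. One longer proof is deferred to the appendix.

We write $\|\cdot\|$ for the Euclidean norm of a vector or of the array of entries of a matrix or tensor, and $\|\cdot\|_{\rm op}$ for the operator norm. $W_2$ is the quadratic Wasserstein distance between laws, and $G$ is a standard normal variable independent of everything else. A random vector is *isotropic* if it has mean zero and identity covariance. We assume $n\ge2$. We use standard facts about log-concave laws [14]: they are preserved by linear maps and independent sums, and their standardized one-dimensional marginals have uniformly exponential tails.

Running times count arithmetic operations. As is customary, we speak as if semidefinite programs and eigenvalue problems were solved exactly. In our application, the comparison point satisfies every constraint other than $x\in X$ with inverse polynomial slack, so the accuracy of the ellipsoid method suffices.

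## 2 Hardness of the SAA problem

We first show that the SAA problem cannot be solved as a black box, even for the two-bracket schedule [24, (4.24)]. The reduction follows the coordinate-vector tests of [5].

**Proposition 2.1** *Fix rationals $0<a<b\le1$, $\beta>0$ and $0<d<b\beta$. Let $u(0)=0$, and let $u$ have slope $b$ below $\beta$ and slope $a$ above it. Let*

$$1\le\gamma'<\gamma:=\frac{(a+b)^2}{4ab}.$$

*Consider feasible instances of (1.1) in which $\xi$ is uniform on a given list of scenarios and $X=\{x\ge0:\sum_jx_j\le1\}$. It is NP-hard to find $x\in X$ with $\sigma^2(x)\le\gamma'V^*$ and $m(x)\ge d-\sqrt{V^*}$.*

**Proof.** We use the Label Cover theorem [18]. An instance is a bipartite graph on a vertex set $\mathcal V$, with a map $\pi_{vw}:\{1,\dots,R\}\to\{1,\dots,R\}$ on each edge. A labeling satisfies the edge if $\pi_{vw}$ sends the label of $v$ to that of $w$. For each $\delta\in(0,1)$ there is an $R$ for which it is NP-hard to distinguish instances where all edges can be satisfied from instances where at most a fraction $\delta$ can.

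Introduce one asset for each vertex $v$ and label $l$. For $x$ with $\sum_j x_j=1$ put $\alpha=|\mathcal V|x$. Let $\ell_1,\dots,\ell_J$ be the affine functions

$$\sum_l\alpha_{vl}-1\quad\text{(each vertex)},\qquad \sum_{k:\,\pi_{vw}(k)=l}\alpha_{vk}-\alpha_{wl}\quad\text{(each edge and label)}.$$

Put $y_0=d/b$, $e=b\beta-d$ and $\theta=(b-a)/(b+a)$. Let $Z$ equal $-e\theta/b$ with probability $b/(a+b)$ and $e\theta/a$ otherwise. Then

$$\mathbb EZ=0,\qquad u(\beta+Z)>d,\qquad \mathbb E(u(\beta+Z)-d)^2=e^2/\gamma .$$

For a small rational $p$ and a large integer $M$, define the profit of $x$ as follows.

- With probability $1-2p$ it is $y_0$.
- With probability $p$ it is $\beta+\sum_l\alpha_{wl}Z_l$, where $(v,w)$ is a random edge and the $Z_l$ are independent copies of $Z$.
- With probability $p$ it is $y_0\pm M\ell_j(\alpha)$, with a random sign and a random index $j$.

Each of these affine functions on $\{\sum_jx_j=1\}$ extends to a linear function of $x$, which defines a scenario. Polynomially many repetitions make the scenarios equally likely.

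If a labeling satisfies all edges, its indicator vector $\alpha$ gives a feasible portfolio, and $V^*\le pe^2/\gamma$.

Suppose instead that at most a fraction $\delta$ of the edges can be satisfied. Consider a portfolio $tx$, with $x\ge0$, $\sum_jx_j=1$ and $0\le t\le1$, whose after-tax mean is at least $d-e\sqrt p$. Its mean profit is $t(y_0+p(\beta-y_0))$, so Jensen's inequality gives $t\ge1-O(\sqrt p)$. Its profit equals $ty_0$ with probability at least $1-2p$. By the Cauchy–Schwarz inequality,

$$\sigma^2(tx)\ge(1-2p)\,\mathbb E\big(u(t\xi^Tx)-u(ty_0)\big)^2. \tag{2.1}$$

If some $|\ell_j(\alpha)|$ exceeds $\delta$, the right side exceeds $pe^2$ for a polynomially large $M$.

Otherwise, label the vertices independently, giving $v$ the label $l$ with probability at least $\alpha_{vl}/2$. The edge $(v,w)$ is satisfied with probability at least

$$\tfrac14\sum_l\alpha_{wl}(\alpha_{wl}-\delta)\ge\tfrac14(\|\alpha_w\|^2-2\delta).$$

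Hence the average of $\|\alpha_w\|^2$ over the edges is at most $6\delta$. On the scenarios of the second kind, the profit is therefore within $O(\sqrt\delta)$ of $t\beta$ in root mean square. Now (2.1) gives $\sigma^2(tx)\ge pe^2(1-O(\sqrt p+\sqrt\delta))$.

For small $p$ and $\delta$ this exceeds $\gamma'pe^2/\gamma$, so the two cases are distinguished. ∎

## 3 A separation theorem

In this section and the next we work in standardized coordinates.

**Assumption 3.1** *$\xi=\mu+\zeta$, where $\|\mu\|\le\Lambda$ with $\Lambda\ge1$, and $\zeta$ is isotropic and log-concave. For all smooth $h$,*

$$\mathrm{Var}[h(\zeta)]\le C\,\mathbb E\|\nabla h(\zeta)\|^2. \tag{3.1}$$

Linear functions show that $C\ge1$. One may take $C=12$ if $\zeta$ is a rotation of a vector with independent log-concave coordinates, by [3] and tensorization. Klartag [10] proved that $C=O(\log n)$ is always admissible. The bound conjectured by Kannan, Lovász and Simonovits [9] is $C=O(1)$.

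### 3.1 Cumulant tensors

Define the symmetric cumulant tensors $\kappa_k$ by the expansion near $t=0$

$$\mathcal L(t):=\log\mathbb Ee^{t^T\zeta}=\sum_{k\ge2}\frac{\langle\kappa_k,t^{\otimes k}\rangle}{k!}.$$

The $k$-th cumulant of $\zeta^Tx$ is $\langle\kappa_k,x^{\otimes k}\rangle$. The next lemma gives two bounds that do not depend on $n$.

**Lemma 3.1** *Let Assumption 3.1 hold, let $3\le k\le K$, and put $B=K!\,C^{K/2}$. For every vector $w$, matrix $Q$, and tensors $T,T'$ of orders $k-1$ and $k-2$,*

$$|\langle\kappa_k,w\otimes T\rangle|\le B\|w\|\|T\|,\qquad |\langle\kappa_k,Q\otimes T'\rangle|\le B\|Q\|\|T'\|. \tag{3.2}$$

**Proof.** Symmetrization does not increase norms, so we may take $Q$, $T$ and $T'$ symmetric. Define the Appell polynomials $A_j(z)$, which are symmetric tensors of order $j$, by

$$e^{t^Tz-\mathcal L(t)}=\sum_{j\ge0}\frac{\langle A_j(z),t^{\otimes j}\rangle}{j!}.$$

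Then $A_0=1$, $A_2(z)=zz^T-I$, and $\mathbb EA_j(\zeta)=0$ for $j\ge1$.

Let $T$ be symmetric of order $j$, with slices $T_i$. Differentiating the expansion gives $\partial_i\langle A_j,T\rangle=j\langle A_{j-1},T_i\rangle$. Since $\sum_i\|T_i\|^2=\|T\|^2$, induction and (3.1) yield

$$\mathbb E\langle A_j(\zeta),T\rangle^2\le c_j^2\|T\|^2,\qquad c_j:=j!\,C^{j/2}. \tag{3.3}$$

Comparing coefficients in $\mathbb E[\zeta e^{t^T\zeta-\mathcal L(t)}]=\nabla\mathcal L(t)$ gives

$$\langle\kappa_{j+1},w\otimes T\rangle=\mathbb E[(w^T\zeta)\langle A_j(\zeta),T\rangle].$$

Thus $\kappa_{j+1}$, viewed as a map $U_j:(\mathbb R^n)^{\otimes j}\to\mathbb R^n$, has operator norm at most $c_j$. This is the first bound.

Next compare coefficients in

$$\mathbb E\big[A_2(\zeta)e^{t^T\zeta-\mathcal L(t)}\big]=\nabla^2\mathcal L(t)-I+\nabla\mathcal L(t)\nabla\mathcal L(t)^T .$$

For $T'$ symmetric of order $j\ge1$ this gives

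$$\langle\kappa_{j+2},Q\otimes T'\rangle=\mathbb E\big[\langle A_2(\zeta),Q\rangle\langle A_j(\zeta),T'\rangle\big]-\sum_{i=1}^{j-1}\binom ji\big\langle Q,(U_i\otimes U_{j-i})T'\big\rangle .$$

Since $\binom ji c_ic_{j-i}=c_j$, its absolute value is at most $(2C+j-1)c_j\|Q\|\|T'\|$. For $j=k-2$ the constant is at most $(k-1)!\,C^{k/2}\le B$. ∎

### 3.2 A cover by convex cells

Fix $K\ge3$ and put $\delta=K^{-2}$. For $3\le k\le K$, let $\hat\kappa_k$ be symmetric tensors with

$$\|\hat\kappa_k-\kappa_k\|\le\delta. \tag{3.4}$$

They satisfy (3.2) with $2B$ in place of $B$. Let $M_k(z)$ be the $n\times n^{k-2}$ matrix defined by $w^TM_k(z)T=\langle\hat\kappa_k,z\otimes w\otimes T\rangle$, and define the seminorm

$$\|z\|_*:=\sum_{k=3}^K\|M_k(z)\|_{\rm op}.$$

For independent identically distributed coordinates and exact cumulants, this is a multiple of $\max_j|z_j|$. In general it measures how poorly $z$ is diversified.

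**Lemma 3.2** *Let $g$ be a standard Gaussian vector in $\mathbb R^n$, and put*

$$\omega=2KB\sqrt{2K\log n},\qquad y=\frac{\delta}{2\omega}\,g,\qquad q=16K^7(K!)^2C^K .$$

*For every $x$ with $\|x\|\le1$,*

$$\mathrm{Prob}\{\|x-y\|_*\le\delta\}\ge\tfrac12n^{-q}.$$

**Proof.** For $d_1\times d_2$ matrices $H_j$, the matrix Gaussian series inequality [20, Theorem 4.1.1] states that

$$\mathbb E\Big\|\sum_jg_jH_j\Big\|_{\rm op}\le\sqrt{2v\log(d_1+d_2)},\qquad v=\max\Big\{\Big\|\sum_jH_jH_j^T\Big\|_{\rm op},\Big\|\sum_jH_j^TH_j\Big\|_{\rm op}\Big\}.$$

Take $H_j=M_k(e_j)$. Then $\sum_j\|H_j^Tw\|^2$ is the squared norm of the contraction of $\hat\kappa_k$ with $w$, and $\sum_j\|H_jT\|^2$ is the squared norm of its contraction with $T$. The two bounds in (3.2) therefore give $v\le4B^2$. Since $n+n^{k-2}\le n^K$, we obtain $\mathbb E\|g\|_*\le\omega$.

By Markov's inequality, the symmetric set $\mathcal D=\{z:\|z\|_*\le2\omega\}$ has Gaussian measure at least $1/2$. For $h=2\omega x/\delta$, symmetry gives

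$$\mathrm{Prob}\{g\in h+\mathcal D\}=e^{-\|h\|^2/2}\,\mathbb E[1_{\mathcal D}(g)\cosh(h^Tg)]\ge\tfrac12e^{-2\omega^2/\delta^2}=\tfrac12n^{-q}. \qquad ∎$$

**Lemma 3.3** *For every $\eta>0$ there is an integer $K=K(\eta)\ge3$ with the following property. If two log-concave random variables, possibly constant, have variances at most 1 and their first $K$ cumulants differ by at most $4/K$, then their $W_2$ distance is at most $\eta$.*

**Proof.** Suppose that there is a counterexample for every $K$. The differences of the means tend to zero, so we may center both variables. They then have uniformly exponential tails. Along a subsequence, both laws converge weakly, in $W_2$, and in all moments. The two limits have exponential tails and the same cumulants, so they coincide. This is a contradiction. ∎

Let $\mathcal X$ be a closed convex subset of the unit ball. Draw $\lceil10n^q\rceil$ independent copies of $y$. For each copy and each $\ell\in\delta\mathbb Z$ with $|\ell|\le\Lambda$, solve the convex program

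$$
\begin{aligned}
\min_x\quad&\|x\|^2\\
\text{s.t.}\quad&x\in\mathcal X,\qquad\|x-y\|_*\le2\delta,\qquad|\mu^Tx-\ell|\le2\delta .
\end{aligned}\tag{3.5}
$$

The seminorm constraint has a semidefinite representation of size $n^{O(K)}$. Let $\mathcal P$ be the list of solutions of those programs that are feasible.

**Theorem 3.1** *Let Assumption 3.1 and (3.4) hold with $K=K(\eta)$. For each fixed $x^*\in\mathcal X$, with probability at least $0.99$ there are $\hat x\in\mathcal P$ and $s\ge0$ such that*

$$W_2\big(\xi^Tx^*,\ \xi^T\hat x+sG\big)\le\eta\qquad\text{and}\qquad\|x^*-\hat x\|\le s. \tag{3.6}$$

**Proof.** By Lemma 3.2, with probability at least $1-e^{-5}$ some pair $(y,\ell)$ satisfies $\|x^*-y\|_*\le\delta$ and $|\mu^Tx^*-\ell|\le\delta$. Then $x^*$ is feasible in the corresponding program. Let $\hat x$ be its solution.

Optimality gives $\hat x^T(x^*-\hat x)\ge0$, and hence

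$$s^2:=\|x^*\|^2-\|\hat x\|^2\ge\|x^*-\hat x\|^2 .$$

The two variables in (3.6) are log-concave. They have the same variance, and their means differ by at most $3\delta$.

Let $3\le k\le K$. The term $sG$ does not affect the $k$-th cumulant. Replace the $k$ factors $x^*$ by $\hat x$ one at a time and use (3.4). This gives

$$\big|\langle\kappa_k,(x^*)^{\otimes k}-\hat x^{\otimes k}\rangle\big|\le k\|x^*-\hat x\|_*+2\delta\le(3K+2)\delta\le4/K .$$

Lemma 3.3 completes the proof. ∎

The list $\mathcal P$ does not depend on the objective. The theorem therefore applies to any Lipschitz function of the law of the profit, in the metric $W_2$, that Gaussian noise cannot improve.

## 4 The portfolio selection problem with a progressive tax

**Assumption 4.1** *The function $u$ is concave and piecewise linear, $u(0)=0$, and its slopes lie in $[a,1]$, where $a>0$.*

Let $\beta_j$ be the kinks of $u$, and let $\Delta_j>0$ be the drop in slope at $\beta_j$. From now on, $A$ denotes a constant that depends only on $a$ and may change from line to line.

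### 4.1 The effect of Gaussian noise

In Proposition 2.1, a fair bet placed at the kink lowers the after-tax variance. The next lemma shows that independent Gaussian noise cannot have this effect on a log-concave profit.

**Lemma 4.1** *Let Assumption 4.1 hold and let $Y$ be a log-concave random variable.*

*(i) If $Y$ has log-concave density $p$, then for every $\beta\in\mathbb R$,*

$$\big(u(\beta)-\mathbb Eu(Y)\big)\,p(\beta)\le\mathbb E\big[u'(Y)1_{Y<\beta}\big]. \tag{4.1}$$

*(ii) For every $s\ge0$,*

$$\mathrm{Var}[u(Y+sG)]\ge\mathrm{Var}[u(Y)]+a^2s^2 .$$

**Proof.** Part (i). Let $F$ be the distribution function of $Y$. For $z\le y\le\beta$, log-concavity gives $p(\beta)p(z)\le p(y)p(z+\beta-y)$. Integrating over $z\le y$ gives the classical inequality $p(\beta)F(y)\le p(y)F(\beta)\le p(y)$. Hence

$$\big(u(\beta)-\mathbb Eu(Y)\big)p(\beta)\le p(\beta)\int_{-\infty}^\beta u'(y)F(y)\,dy\le\int_{-\infty}^\beta u'(y)p(y)\,dy .$$

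Part (ii). Let $a'\ge a$ be the last slope of $u$. Away from the kinks, $\sum_j\Delta_j1_{y<\beta_j}=u'(y)-a'$. Thus every $Y$ with a density satisfies

$$\mathbb Eu'(Y)^2-\sum_j\Delta_j\,\mathbb E\big[u'(Y)1_{Y<\beta_j}\big]=a'\,\mathbb Eu'(Y)\ge a^2. \tag{4.2}$$

For $t>0$, the variable $Y_t=Y+\sqrt t\,G$ has a log-concave density $p_t$ that solves the heat equation. Integrating by parts,

$$\frac d{dt}\mathrm{Var}[u(Y_t)]=\mathbb Eu'(Y_t)^2-\sum_j\Delta_j\big(u(\beta_j)-\mathbb Eu(Y_t)\big)p_t(\beta_j).$$

By (4.1) and (4.2), this is at least $a^2$. Integrate from $0$ to $s^2$. ∎

Theorem 3.1 and Lemma 4.1 already give an approximation scheme, but its exponent depends on the accuracy. To remove this dependence, we use them at one fixed accuracy and then refine locally.

### 4.2 Local convexity

For a small $\theta>0$, put $\rho=\theta^5$. For the integers $i$ with $|i\theta^2|\le\theta^{-1/2}+1$, define

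$$h_i(z)=\theta^{-2}\big(1-|\theta^{-2}z-i|\big)_+,\qquad B_i(x)=\mathbb E\big[h_i(\zeta^Tx)(\zeta\zeta^T-I)\big].$$

Each $h_i$ is a tent function with integral one. Also put

$$F_c(x)=\mathbb E\big(u(\xi^Tx)-c\big)^2=\sigma^2(x)+(m(x)-c)^2 .$$

**Lemma 4.2** *Under Assumptions 3.1 and 4.1, there are $\theta=\theta(a)\in(0,1/8)$ and $M=A\Lambda^4$ with the following property. Let $1/4\le\|\hat x\|\le1$, and let $\hat B_i$ be symmetric matrices with $\|\hat B_i-B_i(\hat x)\|\le\theta$. Let $S$ be the span of $\mu$, $\hat x$ and the eigenvectors of the $\hat B_i$ whose eigenvalues exceed $\theta$ in absolute value. Let $P_S$ be the orthogonal projection on $S$. Then*

*(i) $\dim S\le AC^2$;*

*(ii) if $|c-m(\hat x)|\le4\rho$, then $F_c$ has an $M$-Lipschitz gradient and $F_c(x)+M\|P_Sx\|^2$ is convex on*

$$\{x:\ \|x-\hat x\|\le2\rho,\ |\mu^T(x-\hat x)|\le2\rho\}.$$

The proof is in the appendix. We fix this $\theta$ and put $\eta=a^2\rho^2/12$ and $K=K(\eta)$. These numbers depend only on $a$.

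**Proposition 4.1** *Let Assumptions 3.1 and 4.1 hold, let $\mathcal X$ be a closed convex subset of the unit ball, and let $\varepsilon\in(0,1)$. Suppose that $\mu$ is known, and that the following can be evaluated to within $(\varepsilon/(n\Lambda))^A$:*

*(a) the moments of $\zeta$ of order at most $K$;*

*(b) the entries of the $B_i(x)$, for $\|x\|\le2$;*

*(c) the first two moments of $u(\xi^Tx)-u(\mu^Tx)$, for $\|x\|\le2$.*

*There is a randomized method that returns $x\in\mathcal X$ such that, for each fixed $x^*\in\mathcal X$ with $\|x^*\|\ge1/2$,*

$$\mathrm{Prob}\{\sigma^2(x)\le\sigma^2(x^*)+\varepsilon\}\ge0.99 .$$

*It uses at most $(n\Lambda/\varepsilon)^{AC^A}$ operations, evaluations and convex programs. Each program minimizes a convex quadratic function over $\mathcal X$ under semidefinite constraints of size at most $n^A$.*

**Proof.** The cumulants are fixed polynomials in the moments, so (a) provides tensors satisfying (3.4). Compute $\mathcal P$, and let $\hat x$ and $s$ satisfy (3.6). The function $u$ is 1-Lipschitz and $\sigma(x^*)\le1$. Lemma 4.1(ii) therefore gives

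$$\sigma^2(\hat x)+a^2s^2\le(\sigma(x^*)+\eta)^2\le\sigma^2(x^*)+3\eta .$$

Hence either $\sigma(\hat x)\le\sigma(x^*)$, or $\|x^*-\hat x\|\le s\le\rho/2$. In the second case we also have $\|\hat x\|\ge1/4$ and $|\mu^T(x^*-\hat x)|\le\eta\le\rho/2$. It follows that $|m(x^*)-m(\hat x)|\le\rho$.

For every $\hat x\in\mathcal P$ with $\|\hat x\|\ge1/4$, compute $S$ and an estimate $\hat m$ within $\rho$ of $m(\hat x)$. Let $c$ range over an $\varepsilon/4$-net of $[\hat m-2\rho,\hat m+2\rho]$. Let $v$ range over an $\varepsilon/(4\sqrt M)$-net of the unit ball of $S$. By Lemma 4.2(i), grids with $(n\Lambda/\varepsilon)^{AC^2}$ points suffice. For each pair consider

$$
\begin{aligned}
\min_x\quad&\Phi_{c,v}(x):=F_c(x)+M\|P_Sx-v\|^2\\
\text{s.t.}\quad&x\in\mathcal X,\qquad\|x-\hat x\|\le\rho,\qquad|\mu^T(x-\hat x)|\le\rho .
\end{aligned}\tag{4.3}
$$

This program is convex by Lemma 4.2(ii), and $\Phi_{c,v}\ge\sigma^2$ everywhere. In the second case above, $x^*$ is feasible. The grid points nearest to $m(x^*)$ and $P_Sx^*$ then give $\Phi_{c,v}(x^*)\le\sigma^2(x^*)+\varepsilon/8$.

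Since $\nabla F_c$ is $M$-Lipschitz, finite differences of the values in (c) give $\nabla\Phi_{c,v}$ to within $\varepsilon/8$. The feasible set has diameter at most one, and $\Phi_{c,v}$ is $O(M)$-Lipschitz on it. After $O(M^2/\varepsilon^2)$ steps of the projected gradient method with these gradients, the average iterate solves (4.3) to within $\varepsilon/4$.

Pool these solutions with $\mathcal P$, evaluate each variance to within $\varepsilon/4$, and return the best point. In both cases its variance is at most $\sigma^2(x^*)+\varepsilon$. The count follows from $q\le AC^A$. ∎

## 5 Convergence analysis

We now return to an unknown distribution in the original coordinates.

**Assumption 5.1** *Problem (1.1) is feasible, and $\xi$ has a log-concave density with covariance matrix $\Sigma$. Numbers $C\ge1$, $\Lambda\ge1$ and $D$ are known such that*

*(a) $\Sigma^{-1/2}(\xi-\mathbb E\xi)$ satisfies (3.1);*

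*(b) $\|\Sigma^{-1/2}\mathbb E\xi\|\le\Lambda$, that is, all pre-tax Sharpe ratios are at most $\Lambda$;*

*(c) $x^T\Sigma x\le D^2$ for all $x\in X$.*

Let $L$ be the total size of the rational descriptions of $X$, $u$ and $d$, plus $\log(2+D/d)$.

**Theorem 5.1** *Let Assumptions 4.1 and 5.1 hold, and let $\varepsilon\in(0,1)$. There are a constant $A=A(a)$, an integer $N_0\le(n\Lambda L/\varepsilon)^A$ and a randomized algorithm with the following property. From $N\ge N_0$ independent observations of $\xi$, it computes $x^N\in X$ satisfying (1.2) in time*

$$(n\Lambda/\varepsilon)^{AC^A}\,(NL)^A .$$

*In particular, the time is polynomial for fixed $a$ and $C$. For fixed $a$ and an arbitrary log-concave density, it is at most $(n\Lambda/\varepsilon)^{(\log 2n)^{A}}(NL)^A$.*

**Proof.** Define the penalized objective

$$\psi(x)=\sigma^2(x)+2\varepsilon^{-2}(d-m(x))_+^2 .$$

The event in (1.2) holds whenever $\psi(x^N)\le(1+\varepsilon)V^*$. Let $x^*$ solve (1.1). Let $\tau=(\varepsilon/(n\Lambda))^{A'}$, where $A'=A'(a)$ is sufficiently large. Steps 1–3 describe one run, which uses $N_1\le(n\Lambda L/\varepsilon)^A$ observations.

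*Step 1: standardization.* Use half of the observations to estimate the mean and covariance. Change coordinates so that the estimated covariance is the identity, and let $\mu$ be the estimated mean in these coordinates. Standardized log-concave variables have bounded fourth moments. By Chebyshev's inequality, with probability at least $0.99$ the true mean and covariance in the new coordinates satisfy

$$\|\mathbb E\xi-\mu\|\le\tau,\qquad\|\Sigma^{1/2}-I\|_{\rm op}\le\tau .$$

We condition on this half of the sample and assume these bounds.

The vector $\zeta=\Sigma^{-1/2}(\xi-\mathbb E\xi)$ is an orthogonal image of the vector in Assumption 5.1(a). Thus the proxy $\mu+\zeta$ satisfies Assumption 3.1, with $2\Lambda$ in place of $\Lambda$. Moreover,

$$\|\xi-\mu-\zeta\|\le\tau(1+\|\zeta\|). \tag{5.1}$$

Replacing $\xi$ by the proxy changes $\xi^Tx$ by at most $2\tau\|x\|$ in root mean square. It therefore changes $m(x)$ and $\sigma(x)$ by at most the same amount.

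By Jensen's inequality, $d\le u(\mathbb E\xi^Tx^*)\le\mathbb E\xi^Tx^*$. Hence $d/(2\Lambda)\le\|x^*\|\le2D$. Among $J=O(L+\log\Lambda)$ known powers $r$ of $3/2$, there is one with

$$r/2\le\|x^*\|\le3r/4. \tag{5.2}$$

For each of these $r$, the function $u_r(y)=u(ry)/r$ satisfies Assumption 4.1.

*Step 2: sample averages.* Consider the following functions of $z\in\mathbb R^n$, with parameters $\|x\|\le2$ and $|t|\le4\Lambda$:

- the monomials of degree at most $K$;
- the entries of $h_i(z^Tx)(zz^T-I)$;
- the first two powers of $u_r(t+z^Tx)-u_r(t)$.

These functions, and their local Lipschitz moduli in $(x,t,z)$, are bounded by $A(1+\|z\|)^K$. Apply the maximal inequality for Lipschitz parametric classes [21, Example 19.7 and Corollary 19.35] to the second half of the sample, at $z=\xi-\mu$. The expected uniform error of the sample averages is at most $(n\Lambda J)^A/\sqrt{N_1}$. For a polynomial $N_1$, the uniform error is thus at most $\tau$ with probability at least $0.99$.

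By (5.1), the expectations at $z=\xi-\mu$ and at $z=\zeta$ differ by at most $n^A\tau$. The sample averages therefore supply the evaluations required by Proposition 4.1 for the proxy and every $u_r$. In addition, the sample average $m_{\rm s}(x)$ of $u(\xi^Tx)$ satisfies $|m_{\rm s}(x)-m(x)|\le\tau r$ whenever $\|x\|\le r$.

*Step 3: optimization.* As in Wang and Ahmed [23], relax the sampled constraint and define

$$X_r=\{x\in X:\ \|x\|\le r,\ m_{\rm s}(x)\ge d-2\tau r\}.$$

Since $u$ is concave and piecewise linear, the last constraint is described by linear inequalities with one auxiliary variable per observation.

For each nonempty $X_r$, apply Proposition 4.1 to $\mathcal X=X_r/r$, the function $u_r$ and the accuracy $a^2\varepsilon/20$. Rescale its output to a candidate $x_r\in X_r$.

For the scale in (5.2) we have $x^*\in X_r$. Also $V^*\ge a^2\mathrm{Var}[\xi^Tx^*]$, so $r^2\le5V^*/a^2$. With probability at least $0.99$,

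$$\sigma^2(x_r)\le V^*+\big(a^2\varepsilon/20+O(\tau)\big)r^2,\qquad d-m(x_r)\le3\tau r .$$

These bounds imply $\psi(x_r)\le(1+\varepsilon/2)V^*$. One run therefore produces such a candidate with probability greater than $1/2$. A run that exceeds its time bound is stopped.

*Step 4: exponential confidence.* Put $N_0=2N_1$ and $k=\lfloor N/N_0\rfloor$. Make $k$ independent runs. They produce at most $kJ$ candidates. With probability at least $1-2^{-k}$, one of them has $\psi\le(1+\varepsilon/2)V^*$.

Split the remaining observations into $k$ blocks of size $N_1$. For any fixed $x$,

$$\mathbb E\big(u(\xi^Tx)-m(x)\big)^4\le16\,\mathbb E\big(\xi^Tx-\mathbb E\xi^Tx\big)^4\le A\sigma^4(x).$$

For a polynomial $N_1$, Chebyshev's inequality shows that the mean and standard deviation computed on one block are within $\varepsilon^2\sigma(x)/40$ of their true values, except with probability $1/(100J^2)$. The block estimate of $\sqrt{\psi(x)}$ then has relative error at most $\varepsilon/20$.

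Let $x^N$ be the candidate with the smallest median block estimate, or any point of $X$ if there is no candidate. The probability that some median has relative error above $\varepsilon/20$ is at most

$$kJ\cdot2^k(100J^2)^{-k/2}\le k\,5^{-k}\le2^{-k}.$$

Outside an event of probability $2\cdot2^{-k}\le4\cdot2^{-N/N_0}$, we therefore have

$$\psi(x^N)\le\Big(\frac{1+\varepsilon/20}{1-\varepsilon/20}\Big)^2\Big(1+\frac\varepsilon2\Big)V^*\le(1+\varepsilon)V^* .$$

The time bound follows from Proposition 4.1, because all its programs are now explicit semidefinite programs. The last assertion follows by taking $C=O(\log n)$ from [10]. ∎

**Remark 5.1** The constant $C$ affects only the running time. Any dimension-free bound on it, as conjectured in [9], makes the algorithm polynomial for all log-concave laws.

**Remark 5.2** Proposition 2.1 shows that some assumption on the distribution is needed. The concavity of $u$ cannot be dropped either, even for standard Gaussian returns. If $u(y)=\max(y,ay)$ with $a<1$, then $m(x)$ and $\sigma(x)$ are both positive multiples of $\|x\|$. A polynomial scheme satisfying (1.2) would then approximate the maximum of $\|x\|$ over a centered parallelotope to any relative accuracy. This is NP-hard [5, Theorem 1.3].

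## Appendix

**Proof of Lemma 4.2.** All constants implied by $O(\cdot)$ in this proof are absolute.

Part (i). By (3.3) with $j=2$, we have $\langle B_i(\hat x),Q\rangle\le2C\theta^{-2}\|Q\|$ for every matrix $Q$. Hence $\|\hat B_i\|\le3C\theta^{-2}$, and at most $9C^2\theta^{-6}$ eigenvalues of $\hat B_i$ exceed $\theta$ in absolute value. The number of indices $i$ depends only on $\theta$.

Part (ii). Fix $x$ in the stated set, so that $1/8\le\|x\|\le2$ and $|c-m(x)|\le8\rho$. Let $Z=\zeta^Tx$, with density $p$.

*Step 1: the Hessian.* Convolve $(u-c)^2$ with a smooth probability density supported in $[-\nu,\nu]$, where $\nu<\theta/2$. The second derivative of the smoothed $F_c$ at $x$ in a direction $w$ is an average, over $t$ with $|t-\mu^Tx|\le\nu$, of

$$H(w)=2\,\mathbb E\big[u'(Y)^2W^2\big]-2\sum_j\Delta_j\big(u(\beta_j)-c\big)\,q_w(\beta_j-t). \tag{A.1}$$

Here $Y=t+Z$, $W=\xi^Tw$ and $q_w(z)=p(z)\,\mathbb E[W^2\mid Z=z]$. It is enough to bound the quadratic form $H$ uniformly in $t$, since convexity and Lipschitz bounds on the gradient pass to the limit $\nu\to0$. We will use

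$$|c-\mathbb Eu(Y)|\le\theta,\qquad|u(t+z)-c|\le|z|+3,\qquad\sum_j\Delta_j\le1. \tag{A.2}$$

We also need the standard bounds for log-concave densities; see [14, Section 5]. There is an absolute constant $A_0\ge1$ such that every centered log-concave density $f$ on $\mathbb R^2$ with covariance eigenvalues in $[1/100,5]$ satisfies

$$f(v)\le A_0e^{-\|v\|/A_0}\ \text{ for all }v,\qquad f(v)\ge1/A_0\ \text{ for }\|v\|\le1/A_0. \tag{A.3}$$

Decompose $w$ into a multiple of $x$ and a vector orthogonal to $x$. Then (A.3) gives $(|z|+3)q_w(z)=O(\Lambda^2)\|w\|^2$. Consequently

$$|H(w)|\le M_0\|w\|^2\quad\text{for all }w,\qquad\text{with }M_0=O(\Lambda^2). \tag{A.4}$$

*Step 2: directions orthogonal to $S$.* Let $w\perp S$ with $\|w\|=1$. Then $W=\zeta^Tw$ and $|\mathrm{Cov}(Z,W)|\le2\rho$. Thus (A.3) applies to the density $f$ of $(Z,W)$, and both $p(z)$ and $q_w(z)=\int v^2f(z,v)\,dv$ are bounded and decay exponentially, with absolute constants.

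By the definition of $S$, we have $|w^TB_i(\hat x)w|\le2\theta$. The function $h_i$ is $\theta^{-4}$-Lipschitz, $\|x-\hat x\|\le2\theta^5$, and $\mathbb EW^4=O(1)$. Therefore

$$\big|\mathbb E[h_i(Z)(W^2-1)]\big|=O(\theta)\quad\text{for all }i. \tag{A.5}$$

Put $R=\theta^{-1/2}$ and $\varphi(z)=u'(t+z)^2$. This function is monotone with values in $[0,1]$. Its interpolant $\sum_i\theta^2\varphi(i\theta^2)h_i$ also takes values in $[0,1]$, and differs from $\varphi$ by at most $\theta^2$ in $L^1[-R,R]$. Its coefficients sum to $O(R)$. By (A.5) and the exponential tails,

$$\mathbb E\big[u'(Y)^2W^2\big]\ge\mathbb Eu'(Y)^2-O(\sqrt\theta). \tag{A.6}$$

*Step 3: the kinks.* Let $|z|\le R$ and $|z_0|\le1/A_0$. By log-concavity and (A.3),

$$f\big((1-\theta)z+\theta z_0,\ (1-\theta)v\big)\ge f(z,v)^{1-\theta}f(z_0,0)^\theta\ge A_0^{-2\theta}f(z,v).$$

Multiply by $v^2$ and integrate. This gives $q_w(z)\le q_w(z')+O(\theta)$ for every $z'$ in the interval $I$ with center $(1-\theta)z$ and radius $\theta/A_0$.

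For small $\theta$, the interval $I$ contains the support of some $h_i$. Averaging against $h_i$ and using (A.5), we get

$$q_w(z)\le\mathbb E[h_i(Z)W^2]+O(\theta)\le\mathbb Eh_i(Z)+O(\theta)\le p(z')+O(\theta)$$

for some $z'\in I$. Note that $|z'-z|=O(\sqrt\theta)$.

Suppose that $u(t+z)\ge c$. By (A.2), (4.1) and the boundedness of $p$,

$$
\begin{aligned}
\big(u(t+z)-c\big)q_w(z)&\le\big(u(t+z')-\mathbb Eu(Y)\big)p(z')+O(\sqrt\theta)\\
&\le\mathbb E\big[u'(Y)1_{Y<t+z}\big]+O(\sqrt\theta).
\end{aligned}\tag{A.7}
$$

The final bound in (A.7) is trivial if $u(t+z)<c$. For $|z|>R$ it follows from (A.2) and the exponential decay of $q_w$. It therefore holds for every $z$.

*Step 4: conclusion.* Insert (A.6) and (A.7) in (A.1), and apply (4.2). For every unit vector $w\perp S$,

$$H(w)\ge2a^2-O(\sqrt\theta)\ge a^2,$$

provided that $\theta=\theta(a)$ is small enough. For a general vector $w=w_1+w_2$, with $w_1\perp S$ and $w_2\in S$, (A.4) gives

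$$H(w)\ge a^2\|w_1\|^2-2M_0\|w_1\|\|w_2\|-M_0\|w_2\|^2\ge-\Big(M_0+\frac{M_0^2}{a^2}\Big)\|P_Sw\|^2 .$$

Any $M\ge M_0+M_0^2/a^2$ has both required properties, and we may take $M=A\Lambda^4$. ∎
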